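\documentclass{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Dynkin games with general random intervention times:\\ the risk criteria that admit a value}
\author{Claude}
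\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liang and Sun solved a zero-sum Dynkin game in which the players stop at the arrival times of two independent Poisson processes and rank payoffs by a certainty equivalent. We extend their theorem to arbitrary non-explosive signal processes and to every criterion whose upper and lower level sets are half-spaces of laws. The value and a pure saddle point are given by a one-parameter family of backward stochastic differential equations. The extension is sharp: a continuous monotone criterion gives a value to all such games if and only if it has the betweenness property. If betweenness fails, there is a game without a value for independent Poisson signals with any prescribed intensities and horizon, and with ordered payoffs taking finitely many values. Thus expectile games have saddle points, whereas expected shortfall and mean--variance games need not have a value. We also solve the model with interacting intensities that Liang and Sun left open.\\

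\noindent\textit{Keywords}: Dynkin games, random intervention times, backward stochastic differential equations, betweenness, law-invariant risk criteria\\

\noindent\textit{Mathematics Subject Classification (2020)}: 91A15, 91A55, 60G40, 60H30.
\end{abstract}

\section{Introduction}

A law-invariant risk criterion assigns a number $\rho(\mu)$ to the law $\mu$ of a random payoff. The classical example is the certainty equivalent
\begin{equation}\label{CE}
\rho(\mu)=g^{-1}\Big(\int g\,d\mu\Big),
\end{equation}
where $g$ is continuous and strictly increasing. Many criteria in use are not of this form, among them quantiles, expectiles, expected shortfall and the mean--variance criterion. They have no tower property, so dynamic programming does not apply to them directly.

We study Dynkin games under such criteria. Two players choose stopping times $\sigma$ and $\tau$ to minimize and maximize
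\[
J(\sigma,\tau)=\rho\big(\Law R(\sigma,\tau)\big),
\]
where $R(\sigma,\tau)$ is the payoff, and each player may stop only on receiving a signal. Liang and Sun \cite[Theorem 2.3]{LS} treated the criterion (\ref{CE}), with signals given by two independent Poisson processes and payoffs adapted to an independent Brownian motion. They obtained the value and a saddle point from a backward stochastic differential equation (BSDE). We improve their theorem in three respects.

First, the signals may come from any two non-explosive counting processes on any filtration. They may depend on each other and on the payoffs, they may occur together, and the horizon may be infinite. This includes the interacting intensities posed as an open problem in \cite[Section 6]{LS}. The moment assumptions are reduced to uniform integrability. In the Poisson model with a bounded horizon, this is just the condition that the expected payoffs be finite.

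Second, (\ref{CE}) is replaced by any criterion for which each of the statements $\rho(\mu)\ge c$ and $\rho(\mu)\le c$ is a linear inequality in $\mu$ (Theorem \ref{main}). Neither monotonicity nor continuity in $c$ is needed.

Third, we show that this class cannot be enlarged (Theorem \ref{sharp}). For a continuous monotone criterion, all games have a value if and only if
\begin{equation}\label{between}
\min\{\rho(\mu_0),\rho(\mu_1)\}\le\rho\big((1-t)\mu_0+t\mu_1\big)\le\max\{\rho(\mu_0),\rho(\mu_1)\}
\end{equation}
for all $\mu_0,\mu_1$ and $t\in[0,1]$. We call this property \emph{betweenness}. Its necessity holds within the original model of \cite{LS}.

The main difficulty lies in the necessity. Our games have perfect information, and a player who stops receives an amount that is already known. One therefore cannot offer a player a choice between two arbitrary lotteries. Moreover, if signals are rare, the players can change the law of the payoff only slightly. The games we construct test $\rho$ only locally, and only in directions $\delta_x-\alpha$ that trade a lottery $\alpha$ for a sure amount $x$. We show that these tests suffice. They force almost every level surface of $\rho$ on a finite simplex to be locally the graph of a polynomial, and then to be a hyperplane.

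As for earlier work, stopping games go back to Dynkin \cite{Dynkin} and Neveu \cite{Neveu}. Poisson constraints on stopping were introduced by Dupuis and Wang \cite{DW} and linked to penalized BSDEs by Liang \cite{Liang}. Games under such constraints are studied in \cite{LS19,LS,LeSa}, and by Hobson, Liang and Wang \cite{HLW}, who treat perpetual games on diffusions under common and independent constraints. Liang, Wei, Wu and Xu \cite{LWWX} solve a one-player problem whose payoff depends on the Poisson process. Li, Liu and Rutkowski \cite{LLR} use BSDEs driven by a continuous increasing process to restrict stopping to its support. The criteria in these papers are expectations, certainty equivalents or BSDE evaluations. Our treatment of a fixed utility function (Proposition \ref{linear}) adapts the classical discrete-time argument to the merged signal sequence, an idea taken from \cite{LS}.

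Betweenness and its representation by level-dependent utilities are due to Dekel \cite{Dekel} and Chew \cite{Chew}; Weber \cite{Weber} gives a counterpart for risk measures. Turn-based stochastic games with several objectives are known not to be determined \cite{CFKSW}. The closest result to Theorem \ref{sharp} that we know is in \cite[Section 7]{ICS}. It states that (\ref{between}), there called weak betweenness, is equivalent to the minimax equality in mixed strategies for all finite matrices of payoff laws. In that setting the moves are simultaneous and any lotteries may be placed in the matrix. Here the saddle points are pure, the strategy sets are infinite, and the converse has to be extracted from the much narrower class of games described above.

Section 2 formulates the game and states the results. Sections 3 and 4 prove the two theorems. Section 5 gives three examples, and Section 6 concludes.

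\section{Constrained Dynkin games with law-invariant criteria}

Let $(\Omega,\F,\PP)$ carry a filtration $\mathbb G=(\G_t)_{t\ge0}$ satisfying the usual conditions, with $\G_0$ trivial and $\G_\infty=\bigvee_t\G_t$. The horizon $T$ is a stopping time with values in $[0,\infty]$. For $i=1,2$, let $N^{(i)}$ be an adapted counting process with $N^{(i)}_0=0$, unit jumps, and finitely many jumps in bounded intervals. The signal times and the control set of player $i$ are
\[
\mathcal T^{(i)}=\{t<T:\Delta N^{(i)}_t=1\},\qquad
\mathcal R^{(i)}=\big\{\text{stopping times with values in }\mathcal T^{(i)}\cup\{T\}\big\}.
\]

Let $L,U$ be progressively measurable processes and $\xi$ a $\G_T$-measurable variable, all with values in an interval $I\subseteq\RR$. No order between them is assumed. Player I chooses $\sigma\in\mathcal R^{(1)}$, Player II chooses $\tau\in\mathcal R^{(2)}$, and the payoff is
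\begin{equation}\label{payoff}
R(\sigma,\tau)=\xi\one_{\{\sigma\wedge\tau=T\}}+L_\tau\one_{\{\tau<T,\,\tau\le\sigma\}}+U_\sigma\one_{\{\sigma<\tau\}}.
\end{equation}
With $J(\sigma,\tau)=\rho(\Law R(\sigma,\tau))$, the upper and lower values are
\[
\overline v=\inf_{\sigma}\sup_{\tau}J(\sigma,\tau),\qquad \underline v=\sup_{\tau}\inf_{\sigma}J(\sigma,\tau).
\]
If they agree, the game has the value $v=\overline v=\underline v$. A pair $(\sigma^*,\tau^*)$ is a saddle point if $J(\sigma^*,\tau)\le J(\sigma^*,\tau^*)\le J(\sigma,\tau^*)$ for all $\sigma,\tau$.

By the \emph{Poisson model} we mean the setting of \cite{LS}. There $N^{(1)},N^{(2)}$ are Poisson processes with intensities $\lambda^{(1)},\lambda^{(2)}$, and $W$ is a Brownian motion with augmented filtration $\mathbb F=(\F_t)$. The three processes are independent and generate $\mathbb G$. The horizon is a finite $\mathbb F$-stopping time, $L,U$ are $\mathbb F$-progressive, and $\xi$ is $\F_T$-measurable. A discount rate $r$ and a running payoff $f$ are absorbed into (\ref{payoff}) by writing $L_t$ for $e^{-rt}L_t+\int_0^te^{-rs}f_s\,ds$, and similarly for $U$ and $\xi$. In \cite{LS} a player who does not stop before $T$ chooses the first signal after $T$, which gives the same payoff as choosing $T$.

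\subsection{Main results}

For a Borel function $g:I\to\RR$, define the auxiliary payoffs
\[
\overline\xi=g(\xi),\qquad
\overline L_t=\begin{cases}g(L_t),&t\in\mathcal T^{(2)},\\-\infty,&\text{otherwise},\end{cases}\qquad
\overline U_t=\begin{cases}g(U_t),&t\in\mathcal T^{(1)},\\+\infty,&\text{otherwise}.\end{cases}
\]

\begin{definition}
The function $g$ is \emph{admissible} if
\begin{itemize}
\item[(A1)] the family $\{g(R(\sigma,\tau)):\sigma\in\mathcal R^{(1)},\ \tau\in\mathcal R^{(2)}\}$ is uniformly integrable;
\item[(A2)] $\limsup_{t\to\infty}\overline L_t\le\overline\xi\le\liminf_{t\to\infty}\overline U_t$ a.s.
\end{itemize}
\end{definition}

Condition (A2) is automatic when $T<\infty$, so every bounded Borel $g$ is then admissible. It cannot be omitted in general: with Poisson signals, $T=\infty$, $g(x)=x$, $L_t=1-e^{-t}$, $U=2$ and $\xi=0$, there is no saddle point.

The characterizing BSDE is driven by the signal processes themselves:
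\begin{equation}\label{BSDE}
\begin{cases}
dY_t=(Y_t-\overline U_t)^+\,dN^{(1)}_t-(\overline L_t-Y_t\wedge\overline U_t)^+\,dN^{(2)}_t+dM_t,\\[2pt]
Y_t=\overline\xi\ \text{ for }t\ge T,\qquad \lim_{t\to\infty}Y_t=\overline\xi .
\end{cases}
\end{equation}
A solution is a c\`adl\`ag adapted process $Y$ of class (D) for which (\ref{BSDE}) holds with some local martingale $M$. The integrands are evaluated at $Y_t$, not at $Y_{t-}$.

\begin{proposition}\label{linear}
If $g$ is admissible, then (\ref{BSDE}) has a unique solution $Y^g$. The strategies
\[
\sigma^g=\inf\{t>0:Y^g_t\ge\overline U_t\}\wedge T,\qquad
\tau^g=\inf\{t>0:Y^g_t\wedge\overline U_t\le\overline L_t\}\wedge T
\]
satisfy, for all $\sigma\in\mathcal R^{(1)}$ and $\tau\in\mathcal R^{(2)}$,
\begin{equation}\label{linsaddle}
\E\big[g(R(\sigma^g,\tau))\big]\le Y^g_0\le\E\big[g(R(\sigma,\tau^g))\big].
\end{equation}
\end{proposition}

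Let $\mathcal P$ be the set of laws on $I$ that integrate every admissible function. It contains the laws of all the payoffs $R(\sigma,\tau)$. For $\rho:\mathcal P\to\RR$ we consider two conditions.
\begin{itemize}
\item[(H$+$)] For each $c\in\RR$ there is an admissible $g_c$ such that, on $\mathcal P$, $\ \rho(\mu)\ge c\iff\int g_c\,d\mu\ge0$.
\item[(H$-$)] For each $c\in\RR$ there is an admissible $h_c$ such that, on $\mathcal P$, $\ \rho(\mu)\le c\iff\int h_c\,d\mu\le0$.
\end{itemize}

\begin{theorem}\label{main}
(i) Under (H$+$), the game has a value $v\in[-\infty,\infty)$. For each $c\in\RR$, we have $v\ge c$ if and only if $Y^{g_c}_0\ge0$, and then $J(\sigma,\tau^{g_c})\ge c$ for all $\sigma$.

(ii) Under (H$-$), the game has a value $v\in(-\infty,\infty]$. For each $c\in\RR$, we have $v\le c$ if and only if $Y^{h_c}_0\le0$, and then $J(\sigma^{h_c},\tau)\le c$ for all $\tau$.

(iii) Under both conditions, $v$ is finite and $(\sigma^{h_v},\tau^{g_v})$ is a saddle point. If $g_c=h_c$ for all $c$, then $v$ is the unique root $c$ of the equation $Y_0^{g_c}=0$.
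\end{theorem}

\begin{remark}\label{recover}
For (\ref{CE}) with $I=\RR$ and $g$ admissible, take $g_c=h_c=g-g(c)$. Then $Y^{g_c}=Y^g-g(c)$, so $v=g^{-1}(Y^g_0)$ and $(\sigma^g,\tau^g)$ is a saddle point. Section \ref{ex1} shows that this contains \cite[Theorem 2.3]{LS}.
\end{remark}

For the converse, let $I$ be an open interval and let $\rho$ be defined on the laws with compact support in $I$. We call $\rho$ \emph{regular} if $\rho(\delta_x)=x$, if $\rho$ is nondecreasing for first-order stochastic dominance, and if it is weakly continuous on the laws on each compact subinterval of $I$.

\begin{theorem}\label{sharp}
Let $\rho$ be regular, and fix any $\lambda^{(1)},\lambda^{(2)},T_0\in(0,\infty)$. The following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ has the betweenness property (\ref{between}).
\item[(b)] Every game of this section with $T<\infty$ a.s.\ and with payoffs in a compact subset of $I$ has a value and a saddle point.
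\item[(c)] In the Poisson model with intensities $\lambda^{(1)},\lambda^{(2)}$ and horizon $T=T_0$, every game has a value whose payoffs take finitely many values in $I$ and satisfy $L\le U$ and $L_T\le\xi\le U_T$.
\end{itemize}
When these hold, the value and a saddle point in (b) are given by Theorem \ref{main}(iii).
\end{theorem}

\section{Proof of Theorem \ref{main}}

We first prove Proposition \ref{linear}. Fix an admissible $g$, set $\overline L_\infty=-\infty$ and $\overline U_\infty=+\infty$, and put
\[
\Phi_t(y)=\overline L_t\vee(\overline U_t\wedge y)=y-(y-\overline U_t)^++(\overline L_t-y\wedge\overline U_t)^+ .
\]
This function is finite and nondecreasing in $y$, it is the identity unless $t$ is a signal time, and
\begin{equation}\label{sandwich}
\overline U_t\wedge y\le\Phi_t(y)\le\overline L_t\vee y .
\end{equation}
With $\widehat Y_t=\Phi_t(Y_t)$, the first line of (\ref{BSDE}) says that
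\begin{equation}\label{defM}
M_t=Y_t+\sum_{0<s\le t}(\widehat Y_s-Y_s)\quad\text{is a local martingale.}
\end{equation}

If $\eta$ is a stopping time, then the time equal to $\eta$ on $\{\eta\in\mathcal T^{(i)}\}$ and to $T$ elsewhere belongs to $\mathcal R^{(i)}$. Hence (A1) makes the variables $g(L_\eta)\one_{\{\eta\in\mathcal T^{(2)}\}}$ and $g(U_\eta)\one_{\{\eta\in\mathcal T^{(1)}\}}$ uniformly integrable as $\eta$ varies. It follows that $\Phi$ preserves class (D). By (\ref{sandwich}) and (A2), it also preserves convergence to $\overline\xi$.

\begin{lemma}\label{verify}
Let $Y$ solve (\ref{BSDE}), fix $t\ge0$, and put
\[
\sigma_t=\inf\{s>t:Y_s\ge\overline U_s\}\wedge T,\qquad \tau_t=\inf\{s>t:Y_s\wedge\overline U_s\le\overline L_s\}\wedge T .
\]
If $\sigma\in\mathcal R^{(1)}$ and $\tau\in\mathcal R^{(2)}$ exceed $t$ on $\{t<T\}$, then on that event
\[
\E\big[g(R(\sigma_t,\tau))\,|\,\G_t\big]\le Y_t\le\E\big[g(R(\sigma,\tau_t))\,|\,\G_t\big].
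\]
In particular, (\ref{linsaddle}) holds and (\ref{BSDE}) has at most one solution.
\end{lemma}

\begin{proof}
Signals do not accumulate, so $\sigma_t\in\mathcal R^{(1)}$ and $\tau_t\in\mathcal R^{(2)}$, and both exceed $t$ on $\{t<T\}$. We work on that event and set $\widehat Y_\infty=\overline\xi$.

Let $\eta=\sigma_t\wedge\tau$. For $t<s<\sigma_t$ we have $\widehat Y_s=\overline L_s\vee Y_s\ge Y_s$. Therefore, for finite $s\in(t,\eta]$,
\[
M_s-M_t=\widehat Y_s-Y_t+\sum_{t<u<s}(\widehat Y_u-Y_u)\ge\widehat Y_s-Y_t .
\]
Let $\eta_n\uparrow\infty$ be bounded stopping times that localize $M$. Then $Y_t\ge\E[\widehat Y_{\eta\wedge\eta_n}|\G_t]$ on $\{t<T\wedge\eta_n\}$. Since $\widehat Y$ is of class (D) and tends to $\overline\xi$, we obtain $Y_t\ge\E[\widehat Y_\eta|\G_t]$. If $\eta=T$, then $\widehat Y_\eta=\overline\xi$. If $\eta=\tau<T$, then $\widehat Y_\eta\ge\overline L_\tau$. If $\sigma_t<\tau$, then $\widehat Y_\eta\ge\overline U_\eta\wedge Y_\eta=\overline U_{\sigma_t}$. In each case $\widehat Y_\eta\ge g(R(\sigma_t,\tau))$, which gives the first inequality.

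Now let $\eta=\sigma\wedge\tau_t$. For $t<s<\tau_t$ we have $\widehat Y_s=\overline U_s\wedge Y_s\le Y_s$, so the same argument gives $Y_t\le\E[\widehat Y_\eta|\G_t]$. If $\eta=\tau_t<T$, then $\widehat Y_\eta=\overline L_{\tau_t}$. If $\sigma<\tau_t$, then $\widehat Y_\eta\le\overline U_\sigma$. Hence $\widehat Y_\eta\le g(R(\sigma,\tau_t))$, which gives the second inequality.

If $Y'$ is another solution, with associated times $\sigma'_t,\tau'_t$, then $Y'_t\le\E[g(R(\sigma_t,\tau'_t))|\G_t]\le Y_t$ on $\{t<T\}$. By symmetry $Y=Y'$.
\end{proof}

\begin{lemma}\label{exist}
BSDE (\ref{BSDE}) has a solution.
\end{lemma}

\begin{proof}
Merge the signals by setting $\theta_0=0$ and
\[
\theta_k=\inf\{t>\theta_{k-1}:t\in\mathcal T^{(1)}\cup\mathcal T^{(2)}\}\wedge T .
\]
Either $\theta_k=T$ eventually, or $\theta_k\uparrow\infty=T$. In both cases the martingale $m_t=\E[\overline\xi|\G_t]$ satisfies $m_{\theta_k}\to\overline\xi$.

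\emph{Step 1: one-player bounds.} Put
\[
\overline y_k=\esssup_{\tau\in\mathcal R^{(2)},\,\tau\ge\theta_{k+1}}\E[g(R(T,\tau))|\G_{\theta_k}],\qquad
\underline y_k=\essinf_{\sigma\in\mathcal R^{(1)},\,\sigma\ge\theta_{k+1}}\E[g(R(\sigma,T))|\G_{\theta_k}].
\]
Then $\underline y_k\le m_{\theta_k}\le\overline y_k$, and all three equal $\overline\xi$ on $\{\theta_k=T\}$. Both families are directed, because strategies can be pasted along events of $\G_{\theta_k}$. As usual, this gives the Bellman equations
\begin{equation}\label{bellman}
\overline y_{k-1}=\E[\overline L_{\theta_k}\vee\overline y_k|\G_{\theta_{k-1}}],\qquad
\underline y_{k-1}=\E[\overline U_{\theta_k}\wedge\underline y_k|\G_{\theta_{k-1}}].
\end{equation}
It also shows that, for every finite stopping time $\nu$ of $(\G_{\theta_k})_k$, the variables $\overline y_\nu$ and $\underline y_\nu$ are a.s.\ limits of conditional expectations of members of the family in (A1). So both sequences are of class (D).

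The sequence $\overline y_k-m_{\theta_k}$ is a nonnegative supermartingale, with mean at most
\[
\sup_{\tau\ge\theta_{k+1}}\E\big[(g(R(T,\tau))-\overline\xi)^+\big].
\]
The integrands are uniformly integrable. They are bounded by $\sup_{j>k}(\overline L_{\theta_j}-\overline\xi)^+$, which tends to $0$ a.s.\ by (A2). Hence the mean tends to $0$, and $\overline y_k\to\overline\xi$ a.s. In the same way $\underline y_k\to\overline\xi$ a.s.

\emph{Step 2: the recursive equation.} Set $y^0=\underline y$ and $y^{n+1}_{k-1}=\E[\Phi_{\theta_k}(y^n_k)|\G_{\theta_{k-1}}]$. By (\ref{sandwich}), (\ref{bellman}) and induction, $\underline y\le y^n\le y^{n+1}\le\overline y$. The limit $y$ satisfies
\[
y_{k-1}=\E[\widehat y_k|\G_{\theta_{k-1}}],\qquad\text{where }\widehat y_k=\Phi_{\theta_k}(y_k).
\]
Both $y$ and $\widehat y$ are of class (D), converge to $\overline\xi$, and equal $\overline\xi$ at index $k$ on $\{\theta_k=T\}$.

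\emph{Step 3: interpolation.} Let $m^k_t=\E[\widehat y_k|\G_t]$, taken c\`adl\`ag. Define $Y_t=m^k_t$ for $\theta_{k-1}\le t<\theta_k$, and $Y_t=\overline\xi$ for $T\le t\le\infty$. Then $Y_{\theta_k}=y_k$ and $m^k_{\theta_k}=\widehat y_k$. So the process $M$ in (\ref{defM}) has the increments of $m^k$ on $(\theta_{k-1},\theta_k]$, and it is constant after $T$. It is therefore a local martingale.

For a stopping time $\eta$, let $\nu=\min\{k:\theta_k>\eta\}$, with $\nu=\infty$ and $\widehat y_\infty=\overline\xi$ on $\{\eta\ge T\}$. The event $\{\nu=k\}$ lies in $\G_\eta\cap\G_{\theta_k}$, so $Y_\eta=\E[\widehat y_\nu|\G_\eta]$. Thus $Y$ is of class (D).

Finally, fix $\varepsilon>0$ and apply this to $\eta_n=\inf\{t\ge n:|Y_t-m_t|>\varepsilon\}$, with indices $\nu_n$. For each $k$ with $\theta_k<T$ we have $\nu_n>k$ eventually. By Step 2, $\widehat y_{\nu_n}\to\overline\xi$ a.s.\ and in $L^1$. Hence
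\[
\varepsilon\,\PP(\eta_n<\infty)\le\E|Y_{\eta_n}-m_{\eta_n}|\le\E|\widehat y_{\nu_n}-\overline\xi|\to0,
\]
and so $\lim_{t\to\infty}Y_t=\overline\xi$ a.s.
\end{proof}

This proves Proposition \ref{linear}. The functions $g_c$ need not depend continuously on $c$, so we cannot pass to a limit in the BSDE. We pass to a limit in the strategies instead, by the compactness argument of Baxter and Chacon \cite{BC}.

\begin{lemma}\label{compact}
Given $\sigma\in\mathcal R^{(1)}$ and a sequence $(\tau_n)$ in $\mathcal R^{(2)}$, there is $\mu\in\mathcal P$ such that, for every admissible $g$,
\[
\liminf_n\E[g(R(\sigma,\tau_n))]\le\int g\,d\mu\le\sup_\tau\E[g(R(\sigma,\tau))].
\]
Likewise, given $\tau$ and a sequence $(\sigma_n)$, there is $\mu\in\mathcal P$ such that, for every admissible $g$,
\[
\limsup_n\E[g(R(\sigma_n,\tau))]\ge\int g\,d\mu\ge\inf_\sigma\E[g(R(\sigma,\tau))].
\]
\end{lemma}

\begin{proof}
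Let $\vartheta_k$ be the minimum of $T$ and the $k$th jump time of $N^{(2)}$, and let $\vartheta_\infty=T$. Put $\pi^n_k=\one_{\{\tau_n=\vartheta_k<T\}}$. Along a subsequence, $\pi^n_k\to\pi_k$ weakly in $L^2(\G_{\vartheta_k})$ for every $k$. By boundedness, $\E[\pi^n_kX]\to\E[\pi_kX]$ for every integrable $X$. Also $\pi_k\ge0$ and $\sum_k\pi_k\le1$.

For $u\in(0,1)$, let $k(u)=\inf\{k:\pi_1+\dots+\pi_k>u\}$. Then $\tau^u=\vartheta_{k(u)}$ belongs to $\mathcal R^{(2)}$. Define
\[
\mu=\int_0^1\Law R(\sigma,\tau^u)\,du .
\]
By (A1) we have $\mu\in\mathcal P$, and the upper bound on $\int g\,d\mu$ is clear.

For the lower bound, put $X_k=g(R(\sigma,\vartheta_k))-g(R(\sigma,T))$. After subtracting $\E[g(R(\sigma,T))]$, the quantities $\E[g(R(\sigma,\tau_n))]$ and $\int g\,d\mu$ become the absolutely convergent series $\sum_k\E[\pi^n_kX_k]$ and $\sum_k\E[\pi_kX_k]$. On $\{\sigma<T\}$ we have $X_k=0$ eventually, and on $\{\sigma=T\}$ condition (A2) gives $\limsup_kX_k\le0$. The variables $\sum_{k>j}\pi^n_kX_k^+$ are uniformly integrable in $(n,j)$, and they are bounded by $\sup_{k>j}X_k^+\to0$. Along the subsequence,
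\[
\limsup_n\sum_k\E[\pi^n_kX_k]\le\sum_{k\le j}\E[\pi_kX_k]+\sup_n\E\Big[\sum_{k>j}\pi^n_kX_k^+\Big].
\]
Letting $j\to\infty$ proves the lower bound. For the second assertion, use the jump times of $N^{(1)}$ and $X_k=g(R(\vartheta_k,\tau))-g(R(T,\tau))$, for which $\liminf_kX_k\ge0$.
\end{proof}

We can now prove Theorem \ref{main}. Assume (H$+$) and fix $c$. If $Y^{g_c}_0\ge0$, then (\ref{linsaddle}) gives $J(\sigma,\tau^{g_c})\ge c$ for all $\sigma$. Hence $\underline v\ge c$.

Next fix any $\sigma$, put $w=\sup_\tau J(\sigma,\tau)$, and apply Lemma \ref{compact} to a maximizing sequence $(\tau_n)$. For each $c'<w$ we have $\E[g_{c'}(R(\sigma,\tau_n))]\ge0$ eventually. So $\int g_{c'}\,d\mu\ge0$, that is, $\rho(\mu)\ge c'$. Therefore
\[
\overline v\le w\le\rho(\mu)<\infty .
\]
If $Y^{g_c}_0<0$, take $\sigma=\sigma^{g_c}$ here. Lemma \ref{compact} and (\ref{linsaddle}) give $\int g_c\,d\mu\le Y^{g_c}_0<0$, so $\overline v\le\rho(\mu)<c$.

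Thus, for every $c$, either $Y_0^{g_c}\ge0$ and $\underline v\ge c$, or $Y_0^{g_c}<0$ and $\overline v<c$. Since $\underline v\le\overline v$, this proves (i). Part (ii) follows in the same way from the second assertion of Lemma \ref{compact}. Under both conditions $v$ is finite, and taking $c=v$ gives
\[
J(\sigma^{h_v},\tau)\le v\le J(\sigma,\tau^{g_v})\qquad\text{for all }\sigma,\tau .
\]
If $g_c=h_c$, then $Y_0^{g_c}=0$ is equivalent to $c\le v\le c$. This proves (iii).

\section{Proof of Theorem \ref{sharp}}

The implication (b)$\Rightarrow$(c) is immediate. For a finite set $S\subset I$, write $\Delta(S)$ for the simplex of laws on $S$, and $\Delta^\circ(S)$ for the laws that charge every point of $S$.

\subsection{Betweenness is sufficient}

The next lemma is a version of the representation of Dekel \cite{Dekel} and Chew \cite{Chew}. We include a proof because our level sets may have interior points.

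\begin{lemma}\label{represent}
Let $\rho$ be regular with betweenness, let $[a,b]\subset I$, and let $a<c<b$. There are nondecreasing functions $g_c,h_c:[a,b]\to\RR$ for which the equivalences in (H$+$) and (H$-$) hold for all laws on $[a,b]$.
\end{lemma}

\begin{proof}
Let $S$ be finite with $\{a,b\}\subseteq S\subset[a,b]$. The closed set $\mathcal C=\{\mu\in\Delta(S):\rho(\mu)\ge c\}$ and its complement in $\Delta(S)$ are convex. They contain neighbourhoods of $\delta_b$ and $\delta_a$, respectively. So there is a nonconstant affine function $\ell(\mu)=\int g^S\,d\mu$ with $\ell\ge0$ on $\mathcal C$ and $\ell\le0$ on the complement. It cannot vanish on an open set, so it takes both signs. Each zero of $\ell$ is then a limit of positive points and of negative points. Hence $\mathcal C=\{\ell\ge0\}$ and $g^S(a)<0<g^S(b)$.

Normalize $g^S(a)=-1$. Since $\{\ell=0\}$ is the boundary of $\mathcal C$ and meets $\Delta^\circ(S)$, the set $\mathcal C$ now determines $g^S$. The functions $g^S$ are therefore restrictions of a single $g:[a,b]\to\RR$, and $\rho(\mu)\ge c\iff\int g\,d\mu\ge0$ for all finitely supported $\mu$.

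Fix $x\in[a,b)$ and a small $\varepsilon>0$, and put
\[
\mu_{y,p}=\varepsilon\delta_y+(1-\varepsilon)\big(p\delta_a+(1-p)\delta_b\big).
\]
As $p$ varies, $\int g\,d\mu_{x,p}$ takes all values near $0$. Choose $p$ to make it $0$. Monotonicity of $\rho$ then gives $\int g\,d\mu_{y,p}\ge0$ for $y>x$, so $g$ is nondecreasing. If $g(x+)>g(x)$, choose $p$ with $\int g\,d\mu_{x,p}<0\le\int g\,d\mu_{y,p}$ for all $y>x$. Letting $y\downarrow x$ contradicts the continuity of $\rho$. So $g$ is right-continuous.

For a general $\mu$, let $\mu_n$ be its image under rounding up to the $n$th dyadic grid of $[a,b]$. Then $\rho(\mu_n)\downarrow\rho(\mu)$ and $\int g\,d\mu_n\downarrow\int g\,d\mu$, so the equivalence extends to $\mu$. Take $g_c=g$. To obtain $h_c$, apply the result at level $-c$ to the reflected criterion $\Law X\mapsto-\rho(\Law(-X))$.
\end{proof}

To prove (a)$\Rightarrow$(b), choose $a<a'<b'<b$ in $I$ such that the payoffs lie in $[a',b']$, and regard $[a',b']$ as the payoff interval. Use Lemma \ref{represent} for $a<c<b$. Take $g_c=h_c=1$ for $c\le a$, and $g_c=h_c=-1$ for $c\ge b$. These functions are bounded and $T<\infty$, so they are admissible. Theorem \ref{main}(iii) applies.

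\subsection{Betweenness is necessary}

We first construct games in which both players push the law of the payoff along the same line.

\begin{lemma}\label{embed}
Let $\rho$ be regular and $S\subset I$ finite. Let $\mu\in\Delta^\circ(S)$, $x\in S$ and $\alpha\in\Delta(S)$. Put $d=\delta_x-\alpha$ and $\phi(u)=\rho(\mu+ud)$. For every sufficiently small $\varepsilon>0$, there is a game of the kind described in Theorem \ref{sharp}(c) with
\begin{equation}\label{additive}
\overline v=\min_{|s|\le\varepsilon}\max_{|t|\le\varepsilon}\phi(s+t),\qquad
\underline v=\max_{|t|\le\varepsilon}\min_{|s|\le\varepsilon}\phi(s+t).
\end{equation}
\end{lemma}

\begin{proof}
Let $a=\min S$, $b=\max S$, $t_1=T_0/3$ and $t_2=2T_0/3$. Put
\[
q_i=1-e^{-\lambda^{(i)}T_0/3},\qquad p_i=2\varepsilon/q_i,\qquad p=p_1+p_2 .
\]
Since $\mu$ charges every point of $S$, for small $\varepsilon$ we have $p<1$ and there is $\mu'\in\Delta(S)$ with
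\[
(1-p)\mu'+p\alpha=\mu-2\varepsilon d .
\]
Choose disjoint events $A_1,A_2\in\sigma(W_{t_1})$ with $\PP(A_i)=p_i$. Choose functions $X,X'$ of $W_{T_0}-W_{t_2}$ with values in $S$ and laws $\alpha,\mu'$. Define the payoffs as follows:
\begin{itemize}
\item $U=x$ on $(t_1,t_2]\times A_1$, and $U=b$ elsewhere;
\item $L=x$ on $(t_1,t_2]\times A_2$, and $L=a$ elsewhere;
\item $\xi=X$ on $A_1\cup A_2$, and $\xi=X'$ elsewhere.
\end{itemize}
Then $L\le U$ and $L_T\le\xi\le U_T$.

Given $\sigma$ and $\tau$, let $D_1=A_1\cap\{t_1<\sigma\le t_2\}$ and $D_2=A_2\cap\{t_1<\tau\le t_2\}$. Let $\sigma'$ equal $\sigma$ on $D_1$ and $T$ elsewhere, and let $\tau'$ equal $\tau$ on $D_2$ and $T$ elsewhere. These are again strategies. Off $D_1$, a stop by Player I that ends the game pays the largest outcome $b$. Off $D_2$, a stop by Player II that ends the game pays the smallest outcome $a$. Hence
\[
R(\sigma',\tau)\le R(\sigma,\tau)\le R(\sigma,\tau').
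\]
By monotonicity of $\rho$, both $\overline v$ and $\underline v$ may be computed using only strategies of the form $\sigma'$ and $\tau'$.

The events $D_1,D_2$ are disjoint, and $R(\sigma',\tau')$ equals $x$ on their union and $\xi$ elsewhere. They belong to $\G_{t_2}$, which is independent of $(X,X')$. Therefore
\[
\Law R(\sigma',\tau')=(1-p)\mu'+p\alpha+\big(\PP(D_1)+\PP(D_2)\big)d=\mu+(s+t)d,
\]
where $s=\PP(D_1)-\varepsilon$ and $t=\PP(D_2)-\varepsilon$. The event $D_i$ requires a signal for player $i$ in $(t_1,t_2]$, so $\PP(D_i)\le p_iq_i=2\varepsilon$. Every value in $[0,2\varepsilon]$ is attained: on $A_i$, stop at the first signal in $(t_1,u]$ if there is one, and vary $u\in[t_1,t_2]$. This proves (\ref{additive}).
\end{proof}

Call a signed measure on $S$ of total mass zero \emph{simple} if it has exactly one positive atom or exactly one negative atom. It is then a nonzero multiple of some $\delta_x-\alpha$.

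Suppose that $\phi$ has a strict local maximum at $0$, and take $\varepsilon$ small. In (\ref{additive}), Player II can answer $s$ by $t=-s$, while Player I can answer any $t$ so that $|s+t|=\varepsilon$. Hence
\[
\underline v\le\max\{\phi(\varepsilon),\phi(-\varepsilon)\}<\phi(0)=\overline v .
\]
A strict local minimum gives $\underline v<\overline v$ in the same way. So condition (c) implies the following property for every finite $S\subset I$:
\begin{equation}\label{noext}
\text{for $\mu\in\Delta^\circ(S)$ and simple $d$, the map $u\mapsto\rho(\mu+ud)$ has no strict local extremum at $0$.}
\end{equation}
The next lemma therefore proves (c)$\Rightarrow$(a).

\begin{lemma}\label{rigid}
A regular criterion that satisfies (\ref{noext}) for every finite $S\subset I$ has the betweenness property.
\end{lemma}

\begin{proof}
By continuity it suffices to prove (\ref{between}) on $\Delta^\circ=\Delta^\circ(S)$, where $S=\{a<x_1<\dots<x_n<b\}$ and $n\ge1$. We use the coordinates $z_j=\mu(\{x_j\})$ and $y=\mu(\{b\})$; the remaining mass is at $a$. Call a level $c$ \emph{thin} if $\Gamma=\{\mu\in\Delta^\circ:\rho(\mu)=c\}$ has empty interior. All but countably many levels are thin. Fix a thin level $c$.

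\emph{Step 1: $\Gamma$ is locally a graph.} The criterion is nondecreasing in $y$. Suppose that $(z,y)$ and $(z,y')$ both lie in $\Gamma$, with $y<y'$. For every law near their midpoint, the probabilities of $[x_1,b],\dots,[x_n,b],\{b\}$ lie strictly between those of the two laws. By monotonicity all such laws lie in $\Gamma$, contrary to thinness. So each line $\{z=\text{const}\}$ meets $\Gamma$ at most once.

By the intermediate value theorem, each point of $\Gamma$ therefore has a neighbourhood $Q\times(y_-,y_+)\subset\Delta^\circ$, with $Q$ an open cube, on which
\begin{equation}\label{sign}
\operatorname{sign}\big(\rho(z,y)-c\big)=\operatorname{sign}\big(y-\psi(z)\big)
\end{equation}
for some function $\psi:Q\to(y_-,y_+)$. This function is continuous, because $\rho$ is. By (\ref{noext}) and (\ref{sign}), no line with a simple direction can meet the graph of $\psi$ at a point and lie strictly on one side of it at all other nearby points.

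\emph{Step 2: $\psi$ is a polynomial.} Fix all coordinates except $z_j$, and suppose that the resulting function $f$ of one variable is not affine. Then on some compact interval it lies somewhere strictly above its chord, or somewhere strictly below it. The two cases are symmetric, so consider the first. For $\kappa$ near the slope of the chord, $f(u)-\kappa u$ attains its maximum over the interval only at interior points. This maximum is a convex function of $\kappa$, and the negative of each maximizer is a subgradient. So the maximizer is unique for all but countably many $\kappa$.

We obtain a line in the $(z_j,y)$-plane that meets the graph at one point and lies strictly above it nearby. Its direction is a nonzero measure of total mass zero on the three points $a,x_j,b$. Every such measure is simple, which contradicts Step 1. Hence $\psi$ is affine in each variable separately. By interpolation in one variable at a time, it is a polynomial.

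\emph{Step 3: $\psi$ is affine.} Put $\kappa_j=-\partial_j\psi$. Moving mass from $a$ to $x_j$ does not decrease $\rho$, and moving mass from $b$ to $x_j$ does not increase it. By (\ref{sign}), $0\le\kappa_j\le1$. If every $\kappa_j$ takes only the values $0$ and $1$ on $Q$, then $\nabla\psi$ is constant and we are done.

Otherwise $0<\kappa_j<1$ on a nonempty open subset of $Q$, for some $j$. Fix $z$ in that subset. The tangent direction to the graph above $u\in\RR^n$ is the measure
\[
d_u=\sum_iu_i\delta_{x_i}-\Big(\sum_i\kappa_iu_i\Big)\delta_b-\Big(\sum_i(1-\kappa_i)u_i\Big)\delta_a .
\]
If $u_j$ is near $-1$ and the other $u_i$ are small and positive, then the only negative atom of $d_u$ is at $x_j$. So $d_u$ is simple for all $u$ in a nonempty open set. For these $u$ we must have $u^\top D^2\psi(z)u=0$, since otherwise the tangent line would lie strictly on one side of the graph nearby. A quadratic form that vanishes on an open set is zero. Thus $D^2\psi$ vanishes on an open subset of $Q$. As $\psi$ is a polynomial, it is affine on $Q$.

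\emph{Step 4: from local to global.} Suppose that (\ref{between}) fails for some $\mu_0,\mu_1\in\Delta^\circ$ and $\mu_t=(1-t)\mu_0+t\mu_1$. Choose a thin level $c$ that strictly separates $\rho(\mu_t)$ from both $\rho(\mu_0)$ and $\rho(\mu_1)$. Then $a<c<b$ and $\Gamma\ne\emptyset$. By Step 3, $\Gamma$ coincides with a hyperplane near each of its points. Let $H$ be one of these hyperplanes.

The set of points of $H\cap\Delta^\circ$ near which $\Gamma$ coincides with $H$ is nonempty and relatively open. It is also relatively closed. Indeed, a limit point lies in $\Gamma$, and the hyperplane describing $\Gamma$ there contains an open piece of $H$, so it equals $H$. Hence $H\cap\Delta^\circ\subseteq\Gamma$.

The set $\Delta^\circ\cap\{\rho>c\}$ is connected. To see this, note that mixing any of its points with $\delta_b$ does not decrease $\rho$, and that $\rho>c$ on a convex neighbourhood of $\delta_b$. Likewise $\Delta^\circ\cap\{\rho<c\}$ is connected. Neither set meets $H$, so each lies on one side of $H$. By (\ref{sign}) the sides are opposite. Thus $\mu_0$ and $\mu_1$ lie strictly on one side of $H$ and their mixture $\mu_t$ lies on the other, which is impossible.
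\end{proof}

\begin{remark}
Private randomization does not restore the value. If the players randomize independently and $\rho$ is applied to the overall law of the payoff, the proof of Lemma \ref{embed} is unchanged, and (\ref{additive}) still holds.
\end{remark}

\section{Examples}

\subsection{Example I: Interacting intensities}\label{ex1}

We now reduce (\ref{BSDE}) to Brownian BSDEs when the intensities depend on the signals received so far. Write $N=(N^{(1)},N^{(2)})$, and let $e_1,e_2$ be the unit vectors of $\mathbb N_0^2$.

\begin{assumption}\label{inter}
(i) $W$ is a $\mathbb G$-Brownian motion with augmented filtration $\mathbb F$. The horizon $T$ is a finite $\mathbb F$-stopping time, $L,U$ are $\mathbb F$-predictable, and $\xi$ is $\F_T$-measurable.

(ii) $N^{(1)}$ and $N^{(2)}$ have no common jumps, and $N^{(i)}$ has $\mathbb G$-intensity $\lambda^{(i)}_t(N_{t-})$. The processes $\lambda^{(i)}(n)$, $n\in\mathbb N_0^2$, are nonnegative and $\mathbb F$-predictable, and $\lambda^{(1)}(n)+\lambda^{(2)}(n)\le\Lambda$ for a constant $\Lambda>0$.

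(iii) $g(\xi)$ is integrable, and for some constant $K\ge0$ the process $k_t=\big(|g(L_t)|\vee|g(U_t)|-K\big)^+$ satisfies $\E\int_0^Tk_t\,dt<\infty$.
\end{assumption}

Consider the system, indexed by $n\in\mathbb N_0^2$,
\begin{equation}\label{system}
y^n_t=g(\xi)+\int_{t\wedge T}^TF^n_s(y_s)\,ds-\int_{t\wedge T}^TZ^n_s\,dW_s,
\end{equation}
where
\[
F^n_s(y)=\lambda^{(1)}_s(n)\big(g(U_s)\wedge y^{n+e_1}-y^n\big)+\lambda^{(2)}_s(n)\big(g(L_s)\vee y^{n+e_2}-y^n\big).
\]

\begin{proposition}\label{brownian}
Under Assumption \ref{inter}, $g$ is admissible. The system (\ref{system}) has a unique $\mathbb F$-adapted solution with $\sup_n|y^n|$ of class (D) and $\int_0^T|Z_s^n|^2ds<\infty$ a.s. Moreover, $Y^g_t=y_t^{N_t}$.
\end{proposition}

\begin{proof}
Every $|g(R(\sigma,\tau))|$ is bounded by the integrable variable $K+|g(\xi)|+\int_0^Tk\,d(N^{(1)}+N^{(2)})$. So $g$ is admissible.

The function $G^n_s(y)=F^n_s(y)+\Lambda y^n$ is nondecreasing in $y$ and $\Lambda$-Lipschitz for the supremum norm. By It\^o's formula and martingale representation, solutions in the stated class are the fixed points in that class of the map
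\[
\Psi(y)^n_t=\E\Big[e^{-\Lambda(T-t)}g(\xi)+\int_t^Te^{-\Lambda(s-t)}G^n_s(y_s)\,ds\,\Big|\,\F_t\Big],\qquad t\le T .
\]
The process $B_t=K+\E\big[|g(\xi)|+\Lambda\int_{t\wedge T}^Tk_s\,ds\,\big|\,\F_t\big]$ is dominated by a uniformly integrable martingale. Integration by parts gives, for $t\le T$,
\[
B_t=\E\Big[e^{-\Lambda(T-t)}B_T+\int_t^Te^{-\Lambda(s-t)}\Lambda(B_s+k_s)\,ds\,\Big|\,\F_t\Big].
\]
If $\sup_n|y^n|\le B$, then $|G^n(y)|\le\Lambda(B+k)$, and so $\sup_n|\Psi(y)^n|\le B$. The iterates of $\Psi$ starting from $-B$ therefore increase. By dominated convergence their limit is a fixed point, and we take its continuous version.

For two solutions $y,\tilde y$, put $\varphi(t)=\E\sup_n|y^n_t-\tilde y^n_t|$. This function is bounded, and it tends to $0$ at infinity because $T<\infty$ and both solutions are of class (D). The Lipschitz bound gives $\varphi(t)\le\E\varphi(t+\zeta)$, where $\zeta$ is exponential with rate $\Lambda$. Iterating this inequality gives $\varphi=0$.

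Finally, let $Y_t=y_t^{N_t}$. Since $W$ is a $\mathbb G$-Brownian motion, $\mathbb F$-martingales are $\mathbb G$-martingales. So $|Y|\le B$ shows that $Y$ is of class (D) in $\mathbb G$. The time $T$ is predictable and hence a.s.\ not a jump time of $N$. Writing $n=N_{t-}$, the process in (\ref{defM}) satisfies, on $[0,T]$,
\begin{align*}
dM_t=Z^n_t\,dW_t&+\big(g(U_t)\wedge y_t^{n+e_1}-y^n_t\big)\big(dN^{(1)}_t-\lambda^{(1)}_t(n)\,dt\big)\\
&+\big(g(L_t)\vee y_t^{n+e_2}-y^n_t\big)\big(dN^{(2)}_t-\lambda^{(2)}_t(n)\,dt\big).
\end{align*}
The integrands in the last two terms are predictable and pathwise $dt$-integrable, so $M$ is a local martingale. By uniqueness, $Y=Y^g$.
\end{proof}

The open problem in \cite[Section 6]{LS} concerns the intensities
\[
\lambda^{(1)}(n)=\lambda^{(1)}+\overline\lambda^{(1)}\one_{\{n_2\ge1\}},\qquad
\lambda^{(2)}(n)=\lambda^{(2)}+\overline\lambda^{(2)}\one_{\{n_1\ge1\}} .
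\]
Here the iterates of $\Psi$ depend on $n$ only through $(n_1\wedge1,n_2\wedge1)$. So (\ref{system}) consists of four scalar BSDEs, solved in the order $(1,1)$, then $(1,0)$ and $(0,1)$, then $(0,0)$. For the criterion (\ref{CE}) the value is $g^{-1}(y_0^{(0,0)})$.

In the Poisson model, we may replace $L$ and $U$ by predictable processes that agree with them $dt\otimes d\PP$-a.e. By Fubini's theorem this a.s.\ changes no payoff. The iterates no longer depend on $n$, and (\ref{system}) becomes
\begin{equation}\label{poisson}
y_t=g(\xi)+\int_{t\wedge T}^T\Big[-\lambda^{(1)}\big(y_s-g(U_s)\big)^++\lambda^{(2)}\big(g(L_s)-y_s\big)^+\Big]ds-\int_{t\wedge T}^TZ_s\,dW_s .
\end{equation}
The process $e^{r(t\wedge T)}y_t$ solves the BSDE of \cite{LS}. Assumption 2.1 of \cite{LS} implies Assumption \ref{inter}(iii), so Remark \ref{recover} recovers their Theorem 2.3.

For bounded $T$, Assumption \ref{inter}(iii) reads
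\[
\E\Big[|g(\xi)|+\int_0^T\big(|g(L_t)|+|g(U_t)|\big)\,dt\Big]<\infty .
\]
This condition cannot be weakened in the Poisson model. It is necessary for $g(R(\sigma,\tau))$ to be integrable when nobody stops, and when one player stops at his first signal and the other never stops.

\subsection{Example II: Expectiles and quantiles}

Let $u:\RR\to\RR$ be continuous and strictly increasing, with $u(0)=0$, and suppose that all translates of $u$ are admissible. The shortfall criterion $\rho(\mu)$ is the unique root $c$ of $\int u(x-c)\,\mu(dx)=0$. Conditions (H$+$) and (H$-$) hold with $g_c=h_c=u(\cdot-c)$, so the game has a saddle point.

The choice $u(x)=\beta x^+-(1-\beta)x^-$, with $0<\beta<1$, gives the $\beta$-expectile. In the Poisson model with bounded $T$, it suffices that $\E[|\xi|+\int_0^T(|L_t|+|U_t|)dt]<\infty$. The value is the unique $c$ for which (\ref{poisson}), with $g=u(\cdot-c)$, has $y_0=0$. For this solution $y$, Player I stops at his first signal with $u(U_t-v)\le y_t$, and Player II stops at his first signal with $u(L_t-v)\ge y_t$. The level $v$ is fixed at time $0$ and is not updated during play.

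The quantile $\rho(\mu)=\max\{c:\mu([c,\infty))\ge\beta\}$ is not continuous, but it satisfies (H$+$) with $g_c=\one_{[c,\infty)}-\beta$ whenever $T<\infty$. The value is finite, because all payoffs lie between the minimum and the maximum of an a.s.\ finite collection of real numbers. So the quantile game has a value, and Player II has an optimal strategy, with no integrability assumption.

\subsection{Example III: Expected shortfall and mean--variance}

For $0<\beta<1$, the expected shortfall $\mathrm{ES}_\beta(\mu)$ is the average of the quantile function of $\mu$ over $(0,\beta)$. It is a regular criterion. In Lemma \ref{embed}, take
\[
\mu=\tfrac\beta2\delta_{-1}+\tfrac\beta2\delta_0+(1-\beta)\delta_1,\qquad x=0,\qquad\alpha=\tfrac13\delta_{-1}+\tfrac23\delta_1 .
\]
Then $\phi(u)=-\frac12+\frac{|u|}{3\beta}$ for small $u$. This gives a game with three outcomes and $\overline v-\underline v=\varepsilon/(3\beta)>0$.

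Next let $\rho(\Law X)=\E X-\gamma\Var X$, with $\gamma>0$, on $I=(-\frac1{4\gamma},\frac1{4\gamma})$. If $X\le X'$ take values in $I$, then
\[
\Var X'-\Var X=\operatorname{Cov}(X'-X,X'+X)\le\gamma^{-1}\E[X'-X],
\]
so $\rho$ is regular. Take $0<b\in I$, let $\mu$ be uniform on $\{-b,0,b\}$, let $x=0$, and let $\alpha$ be the law on $\{-b,b\}$ with mean $\gamma b^2$. Then $\phi(u)=\phi(0)+\gamma^3b^4u^2$, and $\overline v-\underline v=\gamma^3b^4\varepsilon^2>0$. Thus the existence of a value does not pass from (\ref{CE}) to its mean--variance approximation.

Both criteria are convex functions of the law, so they satisfy the upper inequality in (\ref{between}). That inequality is enough for the BSDE to determine the lower value.

\begin{proposition}\label{onesided}
Let $T<\infty$, let the payoffs lie in $[a,b]$, and suppose that $\PP$ is atomless on $\G_{\theta_1}$, where $\theta_1$ is the minimum of $T$ and the first signal time. Let $\rho$ be weakly continuous on the laws on $[a,b]$, with all sets $\{\rho\le c\}$ convex. Then
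\[
\underline v=\sup_{g\in C[a,b]}\ \min\Big\{\rho(\mu):\int g\,d\mu\ge Y^g_0\Big\},
\]
and for each $g$ the strategy $\tau^g$ guarantees the inner minimum to Player II.
\end{proposition}

\begin{proof}
The last assertion, and hence the inequality $\ge$, follows from (\ref{linsaddle}).

Conversely, fix $\tau$ and let $\mathcal K$ be the weak closure of $\{\Law R(\sigma,\tau):\sigma\in\mathcal R^{(1)}\}$. Given $\sigma_0,\sigma_1$ and $f_1,\dots,f_j\in C[a,b]$, put $X_i=f_i(R(\sigma_1,\tau))-f_i(R(\sigma_0,\tau))$. Lyapunov's convexity theorem gives $A\in\G_{\theta_1}$ with $\E[\one_AX_i]=\frac12\E[X_i]$ for all $i\le j$. The time equal to $\sigma_1$ on $A$ and to $\sigma_0$ elsewhere is a strategy. Hence the compact set $\mathcal K$ contains midpoints, and so it is convex.

If $c<\inf_\sigma J(\sigma,\tau)$, then $\mathcal K$ is disjoint from the compact convex set $\{\rho\le c\}$. By the Hahn--Banach theorem there is $g\in C[a,b]$ such that
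\[
\int g\,d\mu<\inf_\sigma\E[g(R(\sigma,\tau))]\le Y^g_0\qquad\text{whenever }\rho(\mu)\le c .
\]
For this $g$ the inner minimum exceeds $c$.
\end{proof}

The atomless condition holds in the Poisson model when $T>0$, because the players observe the Brownian motion.

\section{Conclusions}

The existence of a value and of threshold strategies in \cite{LS} does not depend on the Poisson law of the signals, on their independence, or on the form (\ref{CE}) of the criterion. For continuous monotone criteria, the property that matters is betweenness. It yields a pure saddle point for arbitrary signal processes. Without it, the value fails in a game with independent Poisson signals and finitely many outcomes.

Two questions are left open here. Proposition \ref{onesided} gives the lower value for expected shortfall and mean--variance, but we have no comparable formula for the upper value. Also, our proof of necessity uses both continuity and monotonicity, and we do not know the exact class of criteria that admit a value when either is dropped.

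\end{document}
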